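# Selecting sparse Gaussian DAGs under an identifiability margin: linear sample size for the best estimator, quadratic for compatible DAG-Wishart posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many observations are needed to select the Markov equivalence class of a Gaussian Directed Acyclic Graph (DAG) on $p$ variables when no ordering is known. Degrees are bounded, covariance eigenvalues are bounded above and below, and edge coefficients are bounded away from zero. Every non-equivalent DAG with no more edges than the true one is at Kullback–Leibler divergence at least $\Delta$ from the truth. For a large enough degree bound, an eigenvalue range containing $[1/2,2]$, and small enough coefficient bound and $\Delta$, we determine two worst-case sample sizes up to constant factors. The best estimator needs $p/\Delta$ observations. The posterior mode under a compatible DAG-Wishart prior with bounded hyperparameters needs $p^2/\Delta$, even with the best data-independent prior on DAG space. The quadratic lower bound also holds for maximum likelihood with any data-independent penalty. Both lower bounds persist for faithful distributions. They rest on a construction of covariance matrices whose sparsest DAGs encode the maximum-weight independent sets of a given graph.

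**MSC2020 subject classifications:** Primary 62H22; secondary 62C20, 62F15.

**Keywords and phrases:** DAG-Wishart prior, Markov equivalence class, minimax sample size, sparsest Markov representation.

## 1. Introduction

Sparsity is the usual justification for model selection with more variables than observations. For Gaussian DAGs it works when an ordering of the variables is known, or when the error variances are equal. With bounded degrees, bounded eigenvalues and coefficients bounded away from zero, order $\log p$ observations then suffice (Gao, Tai and Aragam, 2022). Without such information the target is a Markov equivalence class, and DAGs with different orderings must be compared.

On the Bayesian side, Ben-David et al. (2015) introduced the DAG-Wishart prior, and Cao, Khare and Ghosh (2019) proved its high-dimensional consistency for a known ordering. Following Geiger and Heckerman (2002), Peluso and Consonni (2020) constrained its shape hyperparameters so that equivalent DAGs have the same marginal likelihood. They also stated that posterior ratio consistency holds outside the true class under the assumptions of Cao et al., and conjectured a similar result for fractional Bayes factors under suitable sparsity conditions. Their argument invokes the known-ordering theorem, which does not cover competitors with other orderings.

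Existing high-dimensional results for unknown orderings use much stronger hypotheses. These include strong faithfulness (Kalisch and Bühlmann, 2007), which is restrictive (Uhler et al., 2013), and lower bounds on coefficients in every ordering (van de Geer and Bühlmann, 2013; Zhou and Chang, 2023). In fixed dimension much less is needed. Sparsest-DAG search and exact BIC search are consistent precisely when the true class is the unique sparsest one that fits (Raskutti and Uhler, 2018; Ng et al., 2021). We study the direct quantitative form of this condition: every other class that is at least as sparse misfits by a Kullback–Leibler margin $\Delta$.

We obtain three results, under the bounds on degrees, eigenvalues and coefficients specified in Section 2.

1. The sparsest DAGs of a well-conditioned Gaussian distribution can reproduce the maximum-weight independent sets of any bounded-degree graph with bounded integer weights (Theorem 3.2).
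2. The minimax sample size is of order $p/\Delta$ (Theorem 3.4). Sparsity, faithfulness and a constant margin therefore do not allow any method to be uniformly consistent when $n=o(p)$.
3. For the compatible DAG-Wishart posterior with bounded hyperparameters, the sample size under the best prior on DAG space is of order $p^2/\Delta$ (Theorem 3.5). No data-independent penalty on the likelihood does better.

Some ingredients are borrowed. Cancellations along triangles and four-cycles are standard sources of unfaithfulness (Spirtes, Glymour and Scheines, 2000; Raskutti and Uhler, 2018). Chickering, Heckerman and Meek (2004) encoded a combinatorial problem in the sparsest DAG of a discrete distribution to prove NP-hardness. We also use the codes of Gallager (1963), the conflict graph of Feige et al. (1996), and a variant of Occam's window (Madigan and Raftery, 1994).

Section 2 fixes notation and assumptions. Section 3 begins with an example and then presents the construction and the two sample sizes. Section 4 discusses their scope. The longer proofs are in the Appendix.

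## 2. Compatible DAG-Wishart prior and identifiability margin

Let $\mathcal D$ be a DAG on $p$ nodes with $|\mathcal D|$ edges, parent sets $pa_i$ and families $fa_i=pa_i\cup\{i\}$. Its *degree* is the maximum degree of its skeleton. Its equivalence class $[\mathcal D]$ consists of the DAGs with the same skeleton and immoralities (Verma and Pearl, 1991). Let $P_{\mathcal D}$ be the set of covariance matrices Markov with respect to $\mathcal D$.

We observe $n$ independent copies of $Y\sim N_p(0,\Sigma)$, with uncentered sample covariance $S$. We write $\Sigma_A$ for a principal submatrix, $\Sigma_{i|A}$ for a conditional variance and $\Sigma_{ij|A}$ for a conditional covariance. The divergence from the truth to a model is

$$K(\mathcal D)=\min_{\Sigma'\in P_{\mathcal D}}\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,\Sigma')\big)=\frac12\Big(\sum_i\log\Sigma_{i|pa_i}-\log|\Sigma|\Big).$$

Order the nodes so that parents precede children, and let $pr_i$ be the set of predecessors of $i$. Then

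$$K(\mathcal D)=\frac12\sum_i\log\big(\Sigma_{i|pa_i}/\Sigma_{i|pr_i}\big),\tag{1}$$

and every term is nonnegative.

Fix $d\ge1$, $\kappa\ge1$ and $\beta\in(0,1]$. For $\Delta\in(0,1]$, let $\mathcal C_p(\Delta)$ be the set of pairs $(\mathcal D_0,\Sigma)$ with $\Sigma\in P_{\mathcal D_0}$ such that:

- **(A1)** $\mathcal D_0$ has degree at most $d$;
- **(A2)** the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$;
- **(A3)** in the regression of each node on its parents, every coefficient has absolute value at least $\beta$;
- **(A4)** $K(\mathcal D)\ge\Delta$ for every $\mathcal D\notin[\mathcal D_0]$ with $|\mathcal D|\le|\mathcal D_0|$.

The margin $\Delta$ may depend on $p$. A pair is *faithful* if $\Sigma$ has no conditional independencies beyond those implied by $\mathcal D_0$. The letters $c,C$ denote positive constants depending only on $(d,\kappa,\beta)$. Our lower bounds assume

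$$d\ge d_0,\qquad\kappa\ge2,\qquad\beta\le\beta_0,\qquad\Delta\le\Delta_0,\tag{L}$$

for absolute constants $d_0,\beta_0,\Delta_0$ fixed in the Appendix.

Up to an additive constant, the maximized log-likelihood is $\ell(\mathcal D)=-\frac n2\sum_i\log S_{i|pa_i}$. The compatible DAG-Wishart prior has scale matrix $U$ and shapes $a-p+2|pa_i|+3$. Put $\delta=a-p+1$. Its marginal likelihood satisfies $\log m(\mathcal D)=\sum_i\{\psi(fa_i)-\psi(pa_i)\}$, where $\psi(\emptyset)=0$ and, for $|A|=q$,

$$\psi(A)=-\frac{nq}2\log\pi+\sum_{j=0}^{q-1}\log\frac{\Gamma(\frac{\delta+j+n}2)}{\Gamma(\frac{\delta+j}2)}+\frac{\delta+q-1}2\log|U_A|-\frac{\delta+q-1+n}2\log|U_A+nS_A|.\tag{2}$$

Both $\ell$ and $m$ are constant on equivalence classes. Throughout, the hyperparameters are *bounded*: $\delta$ and the eigenvalues of $U$ lie in $[1/\kappa,\kappa]$.

## 3. Sample sizes for model selection

### 3.1. A motivating example

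Let $s,t$ be independent variables, both correlated with $v$. The collider $s\to v\leftarrow t$ describes them with two edges. If $v$ must come first, three edges are needed.

Next let $X$ be a standard normal vector and $V=\rho QX+\sqrt{1-\rho^2}\,\xi$. Here $\xi$ is independent standard normal noise, and $Q$ is orthogonal with no zero entry. This block can be described with all arrows from $X$ to $V$, or with all arrows from $V$ to $X$. If $s,t$ are attached to a coordinate $v$ of $V$, only the second description permits the saving of an edge.

Finally, take two such blocks whose vectors $X$ share one coordinate. They cannot both point into it without additional edges. Either block can make the saving, so one covariance matrix has two non-equivalent sparsest DAGs. Their posterior ratio cannot tend to zero in both directions.

Assumption (A4) excludes this exact tie. The difficulty that remains is that many blocks can be forced to reverse together, while each contributes only a small part of the margin.

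### 3.2. Sparsest DAGs and independent sets

Fix $k\ge3$ and a simple graph $H$ with $N$ vertices and degree at most $k$. Let $Q=I_k-\frac2k\mathbf 1\mathbf 1^\top$. This matrix is orthogonal, and its entries are nonzero multiples of $1/k$. To each vertex $a$ of $H$ assign a *block* consisting of:

- a list $X_a$ of $k$ nodes;
- a list $V_a=(v_{a,1},\dots,v_{a,k})$ of $k$ new nodes;
- two new nodes $s(v),t(v)$ for each $v\in V_a$.

The lists $X_a$ and $X_b$ share one node if $ab$ is an edge of $H$, and none otherwise. No node lies in three lists. At most $4kN$ nodes are used, and any further nodes are independent standard normal variables.

The variables in the lists $X_a$ are independent standard normals. Put

$$Y_{V_a}=\rho QY_{X_a}+\sqrt{1-\rho^2}\,\xi_a,\qquad (Y_{s(v)},Y_{t(v)})=\rho(Y_v,Y_v)+\zeta_v.$$

All noise vectors are independent centered Gaussians. Each $\xi_a$ is standard, and $\zeta_v$ has variances $1-\rho^2$ and covariance $\theta_v-\rho^2$. Thus all variables have variance one, and $\theta_v$ is the correlation between $s(v)$ and $t(v)$. We allow $\theta_v\in\{-\rho^2\}\cup[0,\rho^3]$, and write $\Sigma$ for the resulting covariance.

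For an independent set $I$ of $H$, put

$$V_I=\bigcup_{a\in I}V_a,\qquad w(I)=\#\{v\in V_I:\theta_v\ge0\}.$$

Define a DAG $\mathcal D_I$ as follows. It has all arrows $V_a\to X_a$ for $a\in I$, and all arrows $X_a\to V_a$ for $a\notin I$. For $v\in V_I$ with $\theta_v\ge0$ it has $s(v)\to v\leftarrow t(v)$, and we call $v$ a *collider node*. For every other $v$ it has $v\to s(v)$, $v\to t(v)$ and $s(v)\to t(v)$. Hence

$$|\mathcal D_I|=e_0-w(I),\qquad e_0=(k^2+3k)N.$$

**Lemma 3.1.** *There is $\rho=\rho(k)>0$ such that, with $K_0=\rho^4/(8k^4)$, the following hold for all $H$ and $\theta$.*

*(a) The eigenvalues of $\Sigma$ lie in $[2/3,3/2]$. If $I$ is independent and $\theta_v\in\{0,-\rho^2\}$ on $V_I$, then $\Sigma\in P_{\mathcal D_I}$. Moreover, $\mathcal D_I$ has degree at most $2k$ and coefficients of absolute value at least $\rho^2/2$.*

*(b) For every DAG $\mathcal D$ with $K(\mathcal D)<K_0$, there are an independent set $I$ and a set $J\subseteq\{v\in V_I:\theta_v\ge0\}$ such that*

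$$|\mathcal D|\ge e_0-|J|,\qquad K(\mathcal D)\ge\frac12\sum_{v\in J}\theta_v^2.$$

*If also $|\mathcal D|=e_0-w(I)$, then $\mathcal D\in[\mathcal D_I]$.*

*Proof.* See the Appendix. □

Part (b) places no restriction on the degree or ordering of $\mathcal D$.

**Theorem 3.2.** *Give the vertices of $H$ weights in $\{0,\dots,k\}$. There is a covariance matrix on at most $4kN$ variables, with eigenvalues in $[2/3,3/2]$, whose sparsest Markov equivalence classes are in bijection with the maximum-weight independent sets of $H$.*

*Proof.* In block $a$, set $\theta_v=0$ for as many nodes as the weight of $a$, and $\theta_v=-\rho^2$ for the rest. By Lemma 3.1, the sparsest classes with $K=0$ are the $[\mathcal D_I]$ for which $w(I)$ is maximal. They are distinct, because $a\in I$ exactly when $v_{a,1}\to x\leftarrow v_{a,2}$ is an immorality for $x\in X_a$. □

**Corollary 3.3.** *Let $\theta_v\in\{-\rho^2,0,\varepsilon\}$ with $0<\varepsilon\le\rho^3$. Let $I_0$ be independent, with no value $\varepsilon$ on $V_{I_0}$. Suppose that $|J|<w(I_0)$ whenever $I\ne I_0$ is independent and $J\subseteq\{v\in V_I:\theta_v\ge0\}$ contains at most $M$ nodes with $\theta_v=\varepsilon$. Then $(\mathcal D_{I_0},\Sigma)$ satisfies (A4) with margin $\min(K_0,M\varepsilon^2/2)$.*

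*Proof.* Suppose that $K(\mathcal D)$ is below this value and $|\mathcal D|\le e_0-w(I_0)$. The set $J$ from Lemma 3.1(b) then has at most $M$ such nodes, and $|J|\ge w(I_0)$. Hence $I=I_0$ and $|\mathcal D|=e_0-w(I_0)$, so $\mathcal D\in[\mathcal D_{I_0}]$. □

### 3.3. Minimax sample size

**Theorem 3.4.** *Let $p$ be sufficiently large.*

*i) Assume (L). For every estimator $\hat{\mathcal D}$ there is a faithful $(\mathcal D_0,\Sigma)\in\mathcal C_p(\Delta)$ such that*

$$P\big(\text{the skeletons of }\hat{\mathcal D}\text{ and }\mathcal D_0\text{ differ in at least }cp\text{ pairs}\big)\ge1-\frac{C(1+n\Delta)}p.$$

*ii) There is an estimator, depending only on $(d,\kappa,\beta)$, such that $P(\hat{\mathcal D}\in[\mathcal D_0])\ge1-C/p$ throughout $\mathcal C_p(\Delta)$ whenever $n\ge Cp/\Delta$.*

*Proof.* See the Appendix. □

For part i) we choose $H$ so that its maximum independent sets form an error-correcting code. This gives exponentially many distant DAGs that fit one covariance matrix equally well. The estimator in part ii) screens the possible edges, keeps the DAGs whose log-likelihood is within $Cp$ of the best, and returns a sparsest one.

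Sequences with fixed $(d,\kappa,\beta)$ and $p=n^2$ meet the eigenvalue, sparsity and signal assumptions of Cao et al. (2019). Part i) therefore shows that Proposition 3.1 i) and the second statement of Proposition 3.5 in Peluso and Consonni (2020) fail for unknown orderings. Adding faithfulness and a constant margin does not repair them. Their score equivalence result is unaffected, as is the theorem of Cao et al.

### 3.4. Sample size of the compatible DAG-Wishart posterior

A *penalized rule* returns a maximizer of $F(\mathcal D)-f(\mathcal D)$, where $F$ is $\log m$ or $\ell$. The penalty $f$ is any data-independent function from DAGs to $(-\infty,\infty]$ that is not identically infinite. DAGs with $f=\infty$ are excluded. The penalty may depend on $n,p,\Delta,d,\kappa,\beta$ and need not be decomposable.

This definition includes the modal DAG and the modal equivalence class under every data-independent prior on DAG space. It also includes the fractional marginal likelihood of Consonni and La Rocca (2012) with any fraction $b<1$, whose logarithm is $(1-b)\ell(\mathcal D)$ plus a data-independent term.

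**Theorem 3.5.** *Let $p$ be sufficiently large.*

*i) Assume (L). If a penalized rule returns a member of $[\mathcal D_0]$ with probability at least $1/2$ for every faithful pair in $\mathcal C_p(\Delta)$, then $n\ge cp^2/\Delta$.*

*ii) There is $\lambda=\lambda(d,\kappa)$ with the following property. Let $\pi(\mathcal D)\propto(\sqrt n\,e^{-\lambda p})^{|\mathcal D|}$ on the DAGs of degree at most $d$. If $n\ge Cp^2/\Delta$, then throughout $\mathcal C_p(\Delta)$ the posterior probability of $[\mathcal D_0]$ is at least $1-e^{-p}$, with probability at least $1-C/p$.*

*Proof.* See the Appendix. □

Two demands on the penalty produce the exponent two. One additional edge can make exponentially many distant DAGs fit exactly, and the best of them gains order $p$ in log-likelihood by chance. The penalty for that edge must therefore be of order $p$. On the other hand, a wrong DAG can save order $p$ edges while losing only order $n\Delta$ in log-likelihood. The proof joins these comparisons into a closed chain of DAGs, which is why it applies to arbitrary $f$.

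## 4. Discussion

Under (A1)–(A4) and (L), not knowing the ordering raises the sample size from order $\log p$ to order $p/\Delta$. Selecting by a penalized rule raises it by a further factor $p$. The prior in Theorem 3.5 ii) attains the best order possible for such rules. We do not propose it for routine use.

These are worst-case statements. The hard distributions are faithful but close to unfaithful ones, so there is no conflict with results that assume strong faithfulness. The constants in (L) have not been optimized, and the estimator in Theorem 3.4 ii) uses exhaustive search.

Theorem 3.5 i) does not cover data-dependent penalties, unbounded hyperparameters or other parameter priors. It would be interesting to find a tractable compatible prior that attains the linear rate.

## Appendix

### A.1. The construction

*Proof of Lemma 3.1.* In this proof, implicit constants depend only on $k$. Let $G$ be the graph that joins all of $V_a$ to all of $X_a$, and each $v$ to $s(v)$ and $t(v)$. Let $W$ be the symmetric matrix supported on $G$, with blocks $W_{V_a,X_a}=Q$ and entries $W_{v,s(v)}=W_{v,t(v)}=1$. Each row of $\Sigma$ has boundedly many nonzero entries, and

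$$\Sigma=I+\rho W+O(\rho^2)\tag{3}$$

in the maximum row-sum norm.

*Part (a).* The eigenvalue bound follows from (3) for small $\rho$. The lists $X_a$, $a\in I$, are disjoint, so these blocks are independent of each other and of the remaining $X$-variables.

Within such a block, $Y_{V_a}$ is standard normal and $Y_{X_a}\mid Y_{V_a}\sim N(\rho Q^\top Y_{V_a},(1-\rho^2)I_k)$. The triples $(v,s(v),t(v))$ are mutually independent, and $Y_{X_a}$ depends on them only through $Y_{V_a}$. When $\theta_v=0$, the nodes $s(v),t(v)$ are independent. The other blocks are oriented as they were generated. Hence $\Sigma\in P_{\mathcal D_I}$.

The coefficients are entries of $\rho Q$, or one of

$$\rho,\qquad \frac{\rho(1-\theta_v)}{1-\rho^2},\qquad\frac{\theta_v-\rho^2}{1-\rho^2}.$$

For small $\rho$, all have absolute value at least $\rho^2/2$. The degree is at most $\max(2k,k+2)=2k$.

*Part (b), step 1: forced edges.* Order the nodes of $\mathcal D$ with parents first. For a pair $i,j$, let $T$ consist of the other nodes that precede the later of the two. Suppose $i,j$ are not adjacent in $\mathcal D$. The term of (1) for the later node is at least $-\frac12\log(1-r^2)$, where $r$ is their partial correlation given $T$. Conditional variances are at most one, so $K(\mathcal D)\ge\Sigma_{ij|T}^2/2$. Therefore

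$$|\Sigma_{ij|T}|<\rho^2/(2k^2).\tag{4}$$

By (3), uniformly in $T$,

$$\Sigma_{ij|T}=\Sigma_{ij}-\rho^2\sum_{l\in T}W_{il}W_{lj}+O(\rho^3).$$

For small $\rho$, comparison with (4) gives three rules.

- **(R1)** Every edge of $G$ belongs to the skeleton of $\mathcal D$.
- **(R2)** The nodes $s(v),t(v)$ are adjacent in $\mathcal D$, unless $\theta_v\ge0$ and $v$ comes after both.
- **(R3)** Any other pair $i,j$ at distance two in $G$ is adjacent in $\mathcal D$ if $\sum_{l\text{ after both}}W_{il}W_{lj}\ne0$.

For (R3), note that such pairs have $\Sigma_{ij}=\rho^2\sum_lW_{il}W_{lj}$, and that a nonzero partial sum has absolute value at least $1/k^2$. Call the edges of $\mathcal D$ outside $G$ *extra*.

*Step 2: blocks.* Call block $a$ *up* if all of $V_a$ precedes all of $X_a$, *down* if the reverse holds, and *mixed* otherwise. We claim that a mixed block has an extra edge inside $X_a$ or inside $V_a$.

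Suppose block $a$ has no such edge, and let $x$ be the last node of $X_a$. Take the column of $Q$ indexed by $x$, and replace by zero the entries indexed by nodes that precede $x$. By (R3), the resulting vector is orthogonal to every other column. It is thus a multiple of the original column, which has no zero entry. So either all of $V_a$ follows $x$, and the block is down, or all of $V_a$ precedes $x$.

In the latter case apply the same argument to the row of the last node $v$ of $V_a$. Since $x$ follows $v$, all of $X_a$ follows $v$, and the block is up. This proves the claim.

*Step 3: counting.* Call $v$ *saved* if neither $s(v)$ nor $t(v)$ has a parent in $\mathcal D$. By (R2), a saved node has $\theta_v\ge0$. Call $v\in V_a$ *early* if it precedes all of $X_a$, and let $n_a$ be the number of early nodes in $V_a$. The following collections of extra edges are disjoint.

1. Each unsaved $v$ has an extra edge pointing into $\{s(v),t(v)\}$. If $v$ follows both nodes, any incoming edge is extra. Otherwise (R2) applies.
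2. Each saved $v\in V_a$ that is not early follows some $x\in X_a$. By (R3), it has extra edges $s(v)\to x$ and $t(v)\to x$.
3. For each edge $ab$ of $H$, (R3) gives $n_an_b$ extra edges between the early nodes of $V_a$ and those of $V_b$.
4. Each mixed block has the edge found in step 2.

Let $\sigma_1$ count the saved early nodes, $\sigma_2$ the other saved nodes, and $\mu$ the mixed blocks. Since $e_0=|G|+kN$,

$$|\mathcal D|\ge e_0-\sigma_1+\sigma_2+\sum_{ab\in H}n_an_b+\mu.\tag{5}$$

For each edge of $H$ inside $\{a:n_a>0\}$, choose one endpoint. Deleting the chosen vertices from that set leaves an independent set $I$. Let $J$ be the set of saved early nodes in $V_I$. A vertex $a$ chosen for the edge $ab$ contributes at most $n_a\le n_an_b$ to $\sigma_1$. Hence (5) gives $|\mathcal D|\ge e_0-|J|$.

The nodes of $A=\{s(v),t(v):v\in J\}$ have no parents, so they may be placed first in (1). By Fischer's inequality,

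$$K(\mathcal D)\ge-\tfrac12\log|\Sigma_A|\ge-\tfrac12\sum_{v\in J}\log(1-\theta_v^2)\ge\tfrac12\sum_{v\in J}\theta_v^2.$$

*Step 4: equality.* Suppose $|\mathcal D|=e_0-w(I)$. Then $|J|=w(I)$, and all the counting inequalities are equalities. Thus $\sigma_2=\mu=0$ and $n_a\in\{0,k\}$. Since $k<k^2$, no two up blocks are adjacent, so $I$ is the set of up blocks. The only extra edges are those in collection 1, one for each unsaved node.

In an up block, an unsaved $v$ has $\theta_v=-\rho^2$, so its extra edge joins $s(v)$ and $t(v)$. In a down block, $v$ precedes $s(v)$, since otherwise (R3) would join $s(v)$ to all $k$ nodes of $X_a$. Likewise $v$ precedes $t(v)$, and the extra edge again joins $s(v)$ and $t(v)$. Hence $\mathcal D$ has the skeleton and immoralities of $\mathcal D_I$. □

### A.2. Likelihood bounds

In this subsection $(\mathcal D_0,\Sigma)\in\mathcal C_p(\Delta)$, and all DAGs have degree at most $d$. There are at most $(2p)^{dp}$ such DAGs. The constants here do not depend on $\beta$.

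For $n\ge C\log p$, Bernstein's inequality shows that the event

$$\mathcal E=\Big\{\max_{i,j}|S_{ij}-\Sigma_{ij}|\le C\sqrt{(\log p)/n}\Big\}$$

has probability at least $1-1/p$. With submatrices padded by zeros, put $\Omega_{\mathcal D}=\sum_i(\Sigma_{fa_i}^{-1}-\Sigma_{pa_i}^{-1})$. This equals $\Sigma^{-1}$ when $\Sigma\in P_{\mathcal D}$.

**Lemma A.1.** *Let $p\le u\le cn$, and let $\mathcal G$ be a fixed set of at most $e^u$ DAGs. With probability at least $1-e^{-u}$,*

$$\ell(\mathcal D)-\ell(\mathcal D_0)\le-\tfrac n2K(\mathcal D)+Cu\qquad\text{for all }\mathcal D\in\mathcal G.$$

*Proof.* We have $\Omega_{\mathcal D}=\sum_iz_iz_i^\top$, where $z_i^\top Y$ is the standardized residual of $Y_i$ given its parents. Each $\|z_i\|^2\le\kappa$, and each node lies in at most $d+1$ families. Hence $\|\Omega_{\mathcal D}\|\le(d+1)\kappa$.

Also $\operatorname{tr}(\Omega_{\mathcal D}\Sigma)=p$ and $\log|\Omega_{\mathcal D}|=-\sum_i\log\Sigma_{i|pa_i}$. The eigenvalues $\mu_j$ of $\Sigma^{1/2}\Omega_{\mathcal D}\Sigma^{1/2}$ are bounded above, so

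$$2K(\mathcal D)=\sum_j(\mu_j-1-\log\mu_j)\ge c\|\Omega_{\mathcal D}-\Sigma^{-1}\|_F^2.\tag{6}$$

Let $\xi$ be the Euclidean norm of the entries of $S-\Sigma$ whose two indices lie in one family of $\mathcal D$ or $\mathcal D_0$. There are at most $Cp$ such entries. For a fixed symmetric $A$ with $\|A\|_F=1$, Bernstein's inequality gives

$$P\big(\operatorname{tr}\{A(S-\Sigma)\}>C(\sqrt{x/n}+x/n)\big)\le e^{-x}.$$

Take a union bound over $\mathcal G$ and, for each DAG, over a $1/2$-net of size at most $5^{Cp}$. With probability at least $1-e^{-u}$, we get $\xi^2\le Cu/n$ for all $\mathcal D\in\mathcal G$. Since $u/n$ is small, each log-determinant can be expanded to give

$$\ell(\mathcal D_0)-\ell(\mathcal D)=nK(\mathcal D)+\tfrac n2\operatorname{tr}\{(\Omega_{\mathcal D}-\Sigma^{-1})(S-\Sigma)\}+O(n\xi^2).$$

By (6), the trace has absolute value at most $C\xi\sqrt{K(\mathcal D)}\le K(\mathcal D)+C\xi^2$. □

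**Lemma A.2.** *On $\mathcal E$, uniformly in $\mathcal D$,*

$$\log m(\mathcal D)=\ell(\mathcal D)+g(\mathcal D)+B(\mathcal D)+O\big(p\sqrt{(\log p)/n}\big).$$

*The term $g$ depends on neither the data nor $\Sigma$, and is constant on equivalence classes. It satisfies $g(\mathcal D)=g_0-\frac12|\mathcal D|\log n+O(p)$, with $g_0$ independent of $\mathcal D$. Writing $h(A)=-\frac12(\delta+|A|-1)\log|\Sigma_A|$,*

$$B(\mathcal D)=\sum_i\{h(fa_i)-h(pa_i)\}-\tfrac12\operatorname{tr}(U\Omega_{\mathcal D})=O(p).$$

*Proof.* In (2), substitute

$$\log|U_A+nS_A|=q\log n+\log|S_A|+n^{-1}\operatorname{tr}(S_A^{-1}U_A)+O(n^{-2}),$$

and replace $S_A$ by $\Sigma_A$ in the terms of order one. By Stirling's formula, the data-independent part of $\psi(A)$ is a multiple of $q$, minus $\frac14q(q-1)\log n$, plus $O(1)$. Sum over the nodes. Any sum of the form $\sum_i\{\phi(fa_i)-\phi(pa_i)\}$ is unchanged by reversing a covered edge, so $g$ is constant on classes (Chickering, 1995). □

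**Lemma A.3.** *For $j\ge0$, at most $C^pp^{2j}$ DAGs satisfy $K(\mathcal D)\le\Delta/(2\kappa^4)$ and $|\mathcal D|=|\mathcal D_0|+j$.*

*Proof.* Remove the nodes of $\mathcal D$ one at a time, always taking the sink with the smallest label. Let $b_{il}$ be the coefficients in the population regression of $Y_i$ on all nodes remaining after $i$ is removed. By (1) and (A2),

$$\sum_i\sum_{l\notin pa_i}b_{il}^2\le2\kappa^2K(\mathcal D)\le\Delta/\kappa^2.\tag{7}$$

Put $\eta=\Delta/(2\kappa^2dp)$, and call an edge $l\to i$ *weak* if $b_{il}^2<\eta$. Let $\mathcal D^-$ be $\mathcal D$ without its weak edges. Using the coefficients $b_{il}$ on the remaining edges gives

$$K(\mathcal D^-)\le\tfrac12\kappa^2(\Delta/\kappa^2+dp\eta)<\Delta.$$

By (A4), $|\mathcal D^-|\ge|\mathcal D_0|$. So there are at most $j$ weak edges, and at most $p^{2j}$ choices for them. By (7), at most $3dp$ pairs $(i,l)$ have $b_{il}^2\ge\eta$.

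Encode $\mathcal D$ by its weak edges, the number of children of each node, and one bit for each of those pairs, in order of removal, saying whether $l\to i$ is an edge. This encoding determines $\mathcal D$. Indeed, the child counts and the edges already decoded identify the next sink $i$. The remaining set of nodes then determines the $b_{il}$, and the next bits, together with the weak edges, determine $pa_i$. There are at most $p^{2j}(d+1)^p2^{3dp}$ encodings. □

### A.3. Upper bounds

*Proof of Theorem 3.4 ii).* Put $\gamma=\beta/\{4\kappa^3(d+1)\}$. The *candidates* are the DAGs of degree at most $d$ in which every edge joins nodes at distance at most $d$ in the graph $\{ij:|S_{ij}|\ge2\gamma\}$. On $\mathcal E$, all entries of $S-\Sigma$ have absolute value at most $\gamma$.

We first show that $\mathcal D_0$ is then a candidate. For an edge $l\to i$ and $A=fa_i$, (A2) and (A3) give $|(\Sigma_A^{-1})_{il}|\ge\beta/\kappa$. Suppose $i$ and $l$ were not connected within $A$ by entries of absolute value at least $3\gamma$. Setting the entries between components to zero would keep the eigenvalues in $[1/\kappa,\kappa]$ and make the $(i,l)$ entry of the inverse vanish. This would imply $|(\Sigma_A^{-1})_{il}|\le3\gamma(d+1)\kappa^2<\beta/\kappa$, a contradiction.

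On $\mathcal E$, every candidate edge also joins nodes at distance at most $d$ in the fixed graph $\{ij:|\Sigma_{ij}|\ge\gamma\}$. That graph has degree at most $\kappa^2/\gamma^2$. So all candidates belong to a fixed set of at most $C^p$ DAGs. By Lemma A.1, with probability at least $1-C/p$, every candidate satisfies

$$\ell(\mathcal D)\le\ell(\mathcal D_0)-\tfrac n2K(\mathcal D)+C_1p.$$

Retain the candidates within $C_1p$ of the largest candidate log-likelihood, and return one with the fewest edges. The DAG $\mathcal D_0$ is retained, and every retained DAG has $nK(\mathcal D)\le4C_1p$. If $n\Delta>4C_1p$, (A4) shows that the output belongs to $[\mathcal D_0]$. □

*Proof of Theorem 3.5 ii).* By Lemma A.2, on $\mathcal E$ the log posterior ratio of $\mathcal D$ to $\mathcal D_0$ is

$$\ell(\mathcal D)-\ell(\mathcal D_0)-\lambda p(|\mathcal D|-|\mathcal D_0|)+O(p).$$

First consider $\mathcal D\notin[\mathcal D_0]$ with $K(\mathcal D)\le\Delta/(2\kappa^4)$. By (A4), $|\mathcal D|=|\mathcal D_0|+j$ with $1\le j\le dp$. For each $j$, apply Lemmas A.3 and A.1 with $u=C(p+j\log p)$. The posterior ratios of these DAGs sum to at most $\sum_{j\ge1}e^{(C-\lambda)pj}$. This is at most $e^{-p}/2$ for large $\lambda$.

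For the other DAGs, apply Lemma A.1 with $u=dp\log(2p)$. Their ratios sum to at most

$$\exp(-cn\Delta+\lambda dp^2+Cp\log p),$$

which is at most $e^{-p}/2$ when $n\Delta\ge Cp^2$. The exceptional probabilities sum to at most $C/p$. □

### A.4. Lower bounds

We use two published existence results.

**Codes** (Gallager, 1963, Chapter 2). There is $\eta_0>0$ such that, for all large $L$, some binary $3L\times4L$ parity-check matrix with three ones per column and four per row defines a code of minimum distance at least $4\eta_0L$. The code has at least $2^L$ words.

**Expanders.** There is $r$ such that, for all large $L$, some connected graph on $\{1,\dots,L\}$ of degree at most $r$ satisfies

$$|\mathcal N(Z)|>2|Z|\quad\text{whenever }0<|Z|\le L/4.\tag{8}$$

Here $\mathcal N(Z)$ consists of $Z$ and its neighbors. A fixed power of a random 4-regular graph has this property with high probability, by the isoperimetric bound of Bollobás (1988).

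Fix $k=\max(72,2r+3)$, and take $\rho,K_0$ from Lemma 3.1. In (L), set $d_0=2k$, $\beta_0=\rho^2/4$ and $\Delta_0=K_0/2$.

All instances below have margin at least $2\Delta$, so they satisfy (A2)–(A4) strictly. Faithful covariances are dense in $P_{\mathcal D_0}$ (Spirtes et al., 2000, Theorem 3.2). Moreover, $K(\mathcal D)$ and the probability of any event are continuous in $\Sigma$. Each instance is thus a limit of faithful members of $\mathcal C_p(\Delta)$ with the same DAG, and it suffices to prove the bounds for these instances.

*Proof of Theorem 3.4 i).* Take the code above with $L=\lfloor p/(96k)\rfloor$. Let $H$ have one vertex for each parity check and each of the eight assignments satisfying it. Join two vertices if they give different values to some bit. Then $H$ has $24L$ vertices and degree at most $72$.

An independent set has at most $3L$ vertices. Those of size $3L$ are exactly the sets $I_\omega$ determined by codewords $\omega$. Distinct codewords disagree on at least $3\eta_0L$ checks.

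For each codeword $\omega$, define $\Sigma_\omega$ by setting $\theta_{v_{a,1}}=0$ for $a\in I_\omega$ and $\theta_{v_{a,1}}=\varepsilon$ for $a\notin I_\omega$. All other $\theta_v$ equal $-\rho^2$. Take $M=\eta_0L$ and $\varepsilon^2=4\Delta/M$, so that $\varepsilon\le\rho^3$ for large $p$.

For $I\ne I_\omega$, a set $J$ as in Corollary 3.3 could have size $3L$ only if $I$ came from another codeword and $J$ contained $v_{a,1}$ for all $a\in I$. It would then contain at least $3\eta_0L>M$ nodes with value $\varepsilon$. Hence $(\mathcal D_{I_\omega},\Sigma_\omega)$ has margin at least $2\Delta$.

Let $\Sigma_*$ be the common covariance obtained with $\varepsilon=0$. It differs from $\Sigma_\omega$ only through the laws of at most $24L$ independent bivariate noise vectors. Therefore

$$\mathrm{KL}\big(N(0,\Sigma_\omega)\,\|\,N(0,\Sigma_*)\big)\le CL\varepsilon^2\le C\Delta.$$

By Fano's inequality, any estimator of a uniformly chosen $\omega$ errs with probability at least $1-(Cn\Delta+\log2)/(L\log2)$.

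The skeletons of distinct $\mathcal D_{I_\omega}$ differ in at least $6\eta_0L$ pairs. An estimated skeleton with fewer than $3\eta_0L$ errors would therefore identify $\omega$. □

*Proof of Theorem 3.5 i).* By Theorem 3.4 i), the hypothesis implies $n\ge cp$. Replace $f$ by its minimum over each equivalence class. If $F=\log m$, subtract $g$ from both $F$ and $f$. Whenever the rule succeeds,

$$f(\mathcal D)-f(\mathcal D_0)\ge F(\mathcal D)-F(\mathcal D_0)\quad\text{for all }\mathcal D.\tag{9}$$

The penalty is finite at every DAG that occurs as the truth in $\mathcal C_p(\Delta)$. This will include all the DAGs at which we evaluate it.

*Step 1: a family of DAGs.* Let $L$ be the largest odd integer with $16kL\le p$, and take the expander in (8). The vertices of $H$ are triples $(z,\sigma,b)$, with *site* $z\le L$, *side* $\sigma\in\{0,1\}$ and *twin* $b\in\{0,1\}$. Join $(z,\sigma,0)$ to $(z,\sigma,1)$. Join $(z,0,b)$ to $(z',1,b')$ whenever $z'\in\mathcal N(\{z\})$. The degree is at most $2r+3$.

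For $0\le j\le L$ and $\omega\in\{0,1\}^L$, put

$$I(j,\omega)=\{(z,\ j\bmod2,\ \omega_z):z\le L\}.$$

Let $\mathcal D(j,\omega)$ be the DAG of Section 3.2 for this independent set, with the following collider nodes: $v_{a,1}$ for every $a\in I(j,\omega)$, and $v_{a,2}$ for those with site $z\le j$. It has $e_0-L-j$ edges.

Let $\mathcal D^\circ=\mathcal D_\emptyset$. Comparing the two factorizations block by block gives

$$\ell(\mathcal D(j,\omega))=\ell(\mathcal D^\circ)+\sum_{a\in I(j,\omega)}\Lambda_a-\sum_{v\text{ a collider node}}T_v.\tag{10}$$

Here $T_v=-\frac n2\log(1-r_v^2)$, where $r_v$ is the sample correlation of $s(v)$ and $t(v)$. The term $\Lambda_a$ is the maximized log-likelihood ratio of $V_a\to X_a$ to $X_a\to V_a$ on these $2k$ variables. Its law depends on neither $a$ nor $\theta$.

Both orientations of a block are correct models for its $2k$ variables. Comparing each with the saturated model writes $\Lambda_a$ as a signed sum of at most $4k$ terms $-\frac n2\log R$, where $R\sim\mathrm{Beta}((n-q)/2,q'/2)$ and $q,q'\le2k$. When $\theta_v=0$, $T_v$ is also such a term. Hence

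$$E\Lambda_a^2\le C,\qquad ET_v^2\le C\ \text{ if }\theta_v=0.\tag{11}$$

*Step 2: instances in which one edge opens many alternatives.* Fix $j\ge1$ and $\omega$. Set $\theta_v=0$ at the collider nodes of $\mathcal D(j,\omega)$ and of all the DAGs $\mathcal D(j-1,\omega')$. Set $\theta_v=-\rho^2$ elsewhere. By Lemma 3.1(a), $\Sigma$ is Markov with respect to all these DAGs.

We claim that $I_0=I(j,\omega)$ is the unique independent set of maximum weight. On its own side, all vertices of positive weight belong to $I_0$, and each excludes its twin. An independent set that uses a nonempty set $Z$ of sites on the other side loses the sites $\mathcal N(Z)$ of $I_0$. At each site, the weight on the other side is at most the weight in $I_0$, and it is strictly smaller at site $j$. If $Z$ contains all sites, this gives a strict loss. Otherwise connectivity gives $\mathcal N(Z)\supsetneq Z$, and again the loss is strict.

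No value $\varepsilon$ occurs, so Corollary 3.3 applies with arbitrarily large $M$. Thus $(\mathcal D(j,\omega),\Sigma)$ has margin $K_0\ge2\Delta$.

*Step 3: that edge must cost order $L$.* In this instance, put

$$G_a=\Lambda_a-\sum_{v\in V_a:\theta_v=0}T_v.$$

At site $z$, write $G_z$ for the value of the block in $I_0$, and $G_z^0,G_z^1$ for the two twins on the other side. By (10),

$$\max_{\omega'}\ell(\mathcal D(j-1,\omega'))-\ell(\mathcal D(j,\omega))=\sum_z\Big\{\frac{G_z^0+G_z^1}2-G_z+\frac{|G_z^0-G_z^1|}2\Big\}=:\Xi.$$

The expectation of $(G_z^0+G_z^1)/2-G_z$ is zero for $z\ne j$ and nonnegative for $z=j$.

We next show that $E|G_z^0-G_z^1|\ge c$ for large $n$. This difference equals $n\varphi(S_A)$, where $A$ is the node set of the two blocks and $\varphi$ is smooth. The function $\varphi$ is a signed sum of nonnegative functions that vanish at $\Sigma_A$, so its value and gradient vanish there. Its Hessian is nonzero, because for the first collider node $v$ of twin 0, the entry $S_{s(v)t(v)}$ occurs only in $T_v$.

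By the second-order delta method, $n\varphi(S_A)$ converges in law to a nonzero quadratic form in a nondegenerate Gaussian vector. Only finitely many pairs $(\varphi,\Sigma_A)$ occur up to relabeling. Fatou's lemma therefore gives the bound uniformly, and $E\Xi\ge cL$.

Non-adjacent blocks are independent. So each summand of $\Xi$ is independent of all but boundedly many others, and (11) gives $\operatorname{Var}\Xi\le CL$. It follows that $P(\Xi\ge cL/2)\ge1-C/L$.

If $F=\log m$, we must also control $B$ in Lemma A.2. Its trace term is the same for all these DAGs, since $\Omega_{\mathcal D}=\Sigma^{-1}$ for each. Its other term decomposes as in (10). Each of the $L$ reversed blocks contributes the same constant. Each collider node contributes zero, because $s(v),t(v)$ are independent with unit variances. So $B$ cancels, and on $\mathcal E$ the remainder in Lemma A.2 is $o(L)$.

For large $p$, some outcome lies in $\mathcal E$, in $\{\Xi\ge cL/2\}$ and in the event that the rule succeeds. Applying (9) to that outcome yields an $\omega'$ with

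$$f(\mathcal D(j-1,\omega'))\ge f(\mathcal D(j,\omega))+cL/4.$$

This is a deterministic statement about $f$, valid for every $j\ge1$ and $\omega$. Start from any $\omega^L$ and iterate it $L$ times. We obtain $\omega^0$ such that

$$f(\mathcal D(0,\omega^0))-f(\mathcal D(L,\omega^L))\ge cL^2/4.\tag{12}$$

*Step 4: closing the chain.* Since $L$ is odd, these two DAGs use opposite sides. Set $\theta_v=0$ at the $L$ collider nodes of $\mathcal D(0,\omega^0)$, and $\theta_v=\varepsilon$ at the $2L$ collider nodes of $\mathcal D(L,\omega^L)$. Set $\theta_v=-\rho^2$ elsewhere. Take $M=\lfloor L/4\rfloor$ and $\varepsilon^2=4\Delta/M$.

We check Corollary 3.3 for $I_0=I(0,\omega^0)$. A different independent set confined to side 0 has weight less than $L$. If an independent set uses a nonempty set $Z$ of sites on side 1, then

$$|J|\le L-|\mathcal N(Z)|+\min(2|Z|,M)<L.$$

The last inequality follows from (8) when $|Z|\le M$, and from $|\mathcal N(Z)|\ge|Z|>M$ otherwise. So $\mathcal D(0,\omega^0)$ is the truth, with margin at least $2\Delta$.

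For a node with $\theta_v=\varepsilon$, we have $T_v\le nr_v^2/\{2(1-r_v^2)\}$. Given the observations of $s(v)$, the ratio $r_v^2/(1-r_v^2)$ is a noncentral $\chi^2_1$ variable divided by an independent $\chi^2_{n-1}$ variable. The expected noncentrality is $n\varepsilon^2/(1-\varepsilon^2)$. Hence $ET_v\le C(1+n\varepsilon^2)$.

By (10), (11), Lemma A.2 and Markov's inequality, with probability at least $2/3$,

$$F(\mathcal D(0,\omega^0))-F(\mathcal D(L,\omega^L))\le C(L+n\Delta).$$

This event meets the event that the rule succeeds. By (9), the left side of (12) is therefore at most $C(L+n\Delta)$. Thus $cL^2/4\le C(L+n\Delta)$. Since $L$ is of order $p$, we conclude that $n\Delta\ge cp^2$ for large $p$. □

## References

Ben-David, E., Li, T., Massam, H. and Rajaratnam, B. (2015). High dimensional Bayesian inference for Gaussian directed acyclic graph models. arXiv:1109.4371.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European Journal of Combinatorics* **9** 241–244.

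Cao, X., Khare, K. and Ghosh, M. (2019). Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. *The Annals of Statistics* **47** 319–348.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence* 87–98.

Chickering, D. M., Heckerman, D. and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research* **5** 1287–1330.

Consonni, G. and La Rocca, L. (2012). Objective Bayes factors for Gaussian directed acyclic graphical models. *Scandinavian Journal of Statistics* **39** 743–756.

Feige, U., Goldwasser, S., Lovász, L., Safra, S. and Szegedy, M. (1996). Interactive proofs and the hardness of approximating cliques. *Journal of the ACM* **43** 268–292.

Gallager, R. G. (1963). *Low-Density Parity-Check Codes*. MIT Press.

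Gao, M., Tai, W. M. and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. In *Proceedings of the 25th International Conference on Artificial Intelligence and Statistics*.

Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *The Annals of Statistics* **30** 1412–1440.

Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research* **8** 613–636.

Madigan, D. and Raftery, A. E. (1994). Model selection and accounting for model uncertainty in graphical models using Occam's window. *Journal of the American Statistical Association* **89** 1535–1546.

Ng, I., Zheng, Y., Zhang, J. and Zhang, K. (2021). Reliable causal discovery with improved exact search and weaker assumptions. In *Advances in Neural Information Processing Systems* **34**.

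Peluso, S. and Consonni, G. (2020). Compatible priors for model selection of high-dimensional Gaussian DAGs. *Electronic Journal of Statistics* **14** 4110–4132.

Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* **7** e183.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *The Annals of Statistics* **41** 436–463.

van de Geer, S. and Bühlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *The Annals of Statistics* **41** 536–567.

Verma, T. and Pearl, J. (1991). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence* 255–270.

Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *The Annals of Statistics* **51** 1058–1085.
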